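# Underfitted Generalized Linear Models in High Dimensions: A Logarithmic Barrier and a Phase Diagram

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan and Tang (2013) base their analysis of the generalized information criterion (GIC) on the convergence of maximum likelihood estimates to their Kullback–Leibler projections, uniformly over all submodels with at most $K$ of $p$ covariates. We determine how far this convergence extends when the true linear predictor and the sparse eigenvalues of the design are bounded.

For bounded covariates, $p\ge n^2$ and $K\log p=o(n/\log^3n)$, the worst-case error is $\min\{\sqrt K,\Phi(K)\sqrt{(\log p)/n}\}$ up to logarithmic factors. Here $\Phi(K)$ is $K^{1/2}$ for Gaussian responses, $K^{1-1/\xi}$ for the family generated by $e^{-|y|^\xi}$ with $\xi>2$, $K^2$ for gamma responses, and exponential in $K$ for binary and Poisson responses. In the last two cases, no estimator can consistently recover the projection on a certain submodel with $C\log n$ covariates.

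Deviances converge on a much larger range. For covariates of size at most $M$, a Kullback–Leibler signal condition prevents GIC with penalty at least $C\log p$ from underfitting when $KM^2\log p=o(n/\log^3n)$. A logistic example with $K^2\log p=o(n)$ shows that this fails at $KM^2\log p=n$.

## 1 Introduction

Most of the models visited in a high-dimensional model search omit some relevant covariate. The maximum likelihood estimator (MLE) in such a model aims at the Kullback–Leibler (KL) projection of the truth (White, 1982). Its behavior over many models at once matters for information criteria (Lv and Liu, 2014) and for inference after selection (Bachoc et al., 2020).

Fan and Tang (2013) treat underfitted generalized linear models in three steps. Their Proposition 2 states that all MLEs with at most $K$ covariates lie within $O_p(\sqrt{K(\log p)/n})$ of their projections, for bounded or Gaussian responses. Their Theorem 1 deduces that normalized deviances approximate KL divergences at the rate $K\sqrt{(\log p)/n}$. Their Theorem 3 uses this to prove that GIC selects the tuning parameter consistently.

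All three steps assume that the variance function $b''$ is bounded away from zero, and logistic regression is listed as satisfying this assumption. It does so only on bounded sets of linear predictors. One may reasonably assume that the *true* linear predictor is bounded, but the argument needs curvature at the projection on every *wrong* model. We ask what holds when only the truth is assumed to be bounded.

Later work leaves this question open, as far as we know. Kuchibhotla et al. (2018) give uniform-in-submodel bounds for least squares. Kuchibhotla (2018) treats generalized linear models, with bounds expressed through the inverse Hessian at the projection. Ostrovskii and Bach (2021) and Chardon et al. (2024) control this Hessian in logistic regression for Gaussian or similarly regular random designs. Chen and Chen (2012) and Barber and Drton (2015) prove selection consistency from a lower bound on the nonzero coefficients, without studying the projections.

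The closest lower bounds are those of Hazan et al. (2014) and Marsden et al. (2021). They show that nearly linear parts of the loss can destroy fast prediction rates over a ball of large radius under misspecification. We borrow their idea of letting two such parts cancel. In our problem no radius is given, the response follows a generalized linear model with bounded linear predictor, and the design is well conditioned. The large linear predictors have to be produced by an omitted variable.

We obtain three results, each assuming a bounded true linear predictor and bounded sparse eigenvalues.

1. **Coefficients.** For variance functions with exponential decay, or polynomial decay of any order other than one, we find the worst-case uniform error up to logarithmic factors and a constant in the exponential rate. With bounded covariates and $\log p\asymp n^\kappa$, $0<\kappa<1$, the largest model size allowing uniform consistency is about $(n/\log p)^{1/4}$ for gamma regression. It is only of order $\log n$ for logistic and Poisson regression. In particular, the conclusion of Fan and Tang's Proposition 2 is false for logistic regression.
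2. **Deviances.** For covariates of size at most $M$, normalized deviances converge at the rate $M\sqrt{K(\log p)/n}\,(\log n)^{3/2}$ in every regular family, provided this tends to zero. The rate is sharp, apart from the last factor, for responses bounded below.
3. **Tuning.** On the same range, a KL signal condition keeps GIC with penalty at least $C\log p$ from underfitting. Just beyond it, a logistic example has a signal of the largest possible order and a path containing the true model, and GIC underfits.

Section 2 fixes the notation. Sections 3 and 4 state the results, and Section 5 constructs the design behind all the lower bounds. Section 6 contains the formal conditions and two intermediate results. Proofs are in the Appendix.

## 2 Submodels and Their Kullback–Leibler Projections

Let $Y_1,\dots,Y_n$ be independent with densities $\exp\{y\theta_{0i}-b(\theta_{0i})\}$ with respect to a fixed nondegenerate measure, where $\theta_{0i}=x_i^T\beta_0$. The family is regular, meaning that its natural parameter space $\Theta$ is open. We set $b=\infty$ outside $\Theta$. We assume $0\in\Theta$, which for the gamma and negative binomial families amounts to a known offset.

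The design $X$ is a fixed $n\times p$ matrix with $p\ge n$. The true model $\alpha_0=\operatorname{supp}(\beta_0)$ has size $s$, where $1\le s\le K$. Put $W=Y-EY$ and
$$
\operatorname{kl}(\theta,\theta')=b(\theta')-b(\theta)-b'(\theta)(\theta'-\theta),\qquad I(\beta)=\sum_{i=1}^n\operatorname{kl}(\theta_{0i},x_i^T\beta).
$$
The log-likelihood satisfies
$$
\ell_n(\beta)-\ell_n(\beta_0)=W^TX(\beta-\beta_0)-I(\beta).\tag{2.1}
$$

Among vectors supported in $\alpha\subset\{1,\dots,p\}$, let $\beta^*(\alpha)$ minimize $I$ and let $\hat\beta^*(\alpha)$ maximize $\ell_n$. Write $I_\alpha=I(\beta^*(\alpha))$. Let $D_\alpha$ be the infimum of $-2\ell_n$ over these vectors, which is the deviance up to a term common to all models. We study
$$
\mathcal D_n=\max_{|\alpha|\le K}\frac1n\,|D_\alpha-D_{\alpha_0}-2I_\alpha|,\qquad
\mathcal E_n=\max_{|\alpha|\le K}\|\hat\beta^*(\alpha)-\beta^*(\alpha)\|_2,
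$$
with $\mathcal E_n=\infty$ if some MLE does not exist.

A sequence of pairs $(X,\beta_0)$ is *admissible* if it satisfies Conditions 1 and 2 of Section 6. That is, $|\theta_{0i}|\le B$, the eigenvalues of $n^{-1}X_\alpha^TX_\alpha$ lie in $[c_1,c_1^{-1}]$ for $|\alpha|\le2K$, and $|x_{ij}|\le M/c_1$. The numbers $K$, $p$ and $M\ge1$ may depend on $n$. The case $M=1$ means bounded covariates. Set
$$
L=KM^2,\qquad \epsilon_n=(\log n)^{3/2}\sqrt{L(\log p)/n}.
$$

Positive constants $c$, $C$ and $L_0$ depend only on the family, $B$ and $c_1$. In the lower bounds, $c_1$ is itself a small constant depending on the family and $B$. "With high probability" means with probability tending to one as $n\to\infty$.

## 3 Asymptotic Properties of Underfitted Models

### 3.1 Deviances

**Theorem 1.** *Suppose that $\epsilon_n\to0$.*

*(a) For every regular family and every admissible sequence, with high probability all MLEs with $|\alpha|\le K$ exist and*
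$$
|D_\alpha-D_{\alpha_0}-2I_\alpha|\le C\Big\{\sqrt{I_\alpha d_\alpha\log p}+d_\alpha\log p+\epsilon_nI_\alpha\Big\},\qquad d_\alpha=\max(|\alpha|,s).\tag{3.1}
$$
*In particular, $\mathcal D_n\le C\epsilon_n$.*

*(b) Suppose that the response is bounded below, $p\ge n^2$, $K\ge4$ and $L\ge L_0$. Then some admissible sequence with $s=1$ has $\mathcal D_n\ge c\sqrt{L(\log p)/n}$ with high probability.*

For binary, count and gamma responses, the worst-case rate is therefore $M\sqrt{K(\log p)/n}$ up to a logarithmic factor. For bounded covariates this gains nearly $\sqrt K$ on Fan and Tang's Theorem 1, without any global bound on $b''$.

### 3.2 Coefficients: The Main Obstacle

The behavior of $\mathcal E_n$ depends on a decay index $\nu$, defined in Condition 3. Roughly, $b''(\theta)$ decays like $|\theta|^{-\nu}$ with $\nu\ne1$, and $\nu=\infty$ stands for exponential decay. Define
$$
\Phi_\nu(x)=\begin{cases}x^{1/(2-\nu)},&0\le\nu<1,\\ x^\nu,&1<\nu<\infty,\\ e^x,&\nu=\infty.\end{cases}
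$$

**Theorem 2.** *Suppose that Condition 3 holds and $\epsilon_n\to0$. If $\nu<1$, let $M=1$.*

*(a) For every admissible sequence, with high probability*
$$
\mathcal E_n\le C\min\Big\{\sqrt L,\ (\log n)^{3/2}\,\Phi_\nu(CL)\sqrt{(\log p)/n}\Big\}.
$$
*The factor $(\log n)^{3/2}$ can be omitted when $\nu=\infty$.*

*(b) If $p\ge n^2$, $K\ge4$ and $L\ge L_0$, then some admissible sequence with $s=1$ has, with high probability,*
$$
\mathcal E_n\ge c\min\Big\{\sqrt L,\ \Phi_\nu(cL)\sqrt{(\log p)/n}\Big\}.
$$
*When $M=1$, this sequence also satisfies $\max_{|\alpha|\le K}\|\beta^*(\alpha)\|_\infty\le C$.*

*(c) In the setting of (b), let $1<\nu\le\infty$. There are a design, a fixed model $\alpha$ with $|\alpha|\le K$, and two admissible values of $\beta_0$ with the following property. For large $n$, every estimator of $\beta^*(\alpha)$ has error at least $c\min\{\sqrt L,\Phi_\nu(cL)/\sqrt n\}$ with probability at least $1/3$ under one of the two values.*

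Substituting powers of $n$ gives the phase diagram.

**Corollary 1.** *Assume Condition 3, $M=1$ and $\log p\asymp n^\kappa$ with $0<\kappa<1$. Let $0<\sigma<1-\kappa$.*

*(a) Let $\nu<\infty$ and $K\asymp n^\sigma$. Put $\sigma^*=(1-\kappa)(1-\nu/2)$ if $\nu<1$, and $\sigma^*=(1-\kappa)/(2\nu)$ if $\nu>1$. If $\sigma<\sigma^*$, then $\mathcal E_n\to0$ in probability for every admissible sequence. If $\sigma>\sigma^*$, then $\mathcal E_n\to\infty$ in probability for some admissible sequence.*

*(b) Let $\nu=\infty$. If $K\le c(1-\kappa)\log n$, then $\mathcal E_n\to0$ in probability for every admissible sequence. If $C\log n\le K\le n^\sigma$, the lower bounds in Theorem 2(b) and (c) are both $c\sqrt K$.*

| Family | $\nu$ | Factor multiplying $\sqrt{(\log p)/n}$ | Critical $K$ |
|---|---|---|---|
| Gaussian | $0$ | $K^{1/2}$ | $n/\log p$ |
| Generated by $e^{-\lvert y\rvert^\xi}dy$, $\xi>2$ | $\frac{\xi-2}{\xi-1}$ | $K^{1-1/\xi}$ | $(n/\log p)^{\xi/(2\xi-2)}$ |
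| Gamma, or generated by the uniform law | $2$ | $K^2$ | $(n/\log p)^{1/4}$ |
| Binomial, Poisson, negative binomial | $\infty$ | between $e^{cK}$ and $e^{CK}$ | $\log n$ |

The polynomial entries omit logarithmic factors. The index in the second row follows from Laplace's method, and the others follow from the explicit form of $b''$.

Among the families covered by Condition 3, the rate $\sqrt{K(\log p)/n}$ thus fails whenever $\nu>0$. Binary responses are among the worst cases. For logistic regression with $M=1$, the example in Theorem 2(b) has bounded covariates, bounded sparse eigenvalues and bounded population coefficients. It violates the conclusion of Fan and Tang's Proposition 2 however slowly $K\to\infty$. Their proposition remains a statement about families with $\inf b''>0$, and no family of bounded responses has this property on all of $\Theta$.

## 4 The Range of Consistent Tuning with GIC

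For a path of estimates $\hat\beta^\lambda$ with supports $\alpha_\lambda$, define the criterion, its proxy and the signal strength as in Fan and Tang (2013):
$$
\mathrm{GIC}(\lambda)=\frac{-2\ell_n(\hat\beta^\lambda)+a_n|\alpha_\lambda|}{n},\qquad
\mathrm{GIC}^*(\alpha)=\frac{D_\alpha+a_n|\alpha|}{n},\qquad
\delta_n=\min_{\alpha\not\supset\alpha_0,\ |\alpha|\le K}\frac{I_\alpha}{n}.
$$
The *$L_0$ path* consists of the models minimizing $D_\alpha+\lambda|\alpha|$ over $|\alpha|\le K$, for $\lambda>0$, each fitted by maximum likelihood. On this path GIC equals its proxy.

**Theorem 3.** *(a) Consider any regular family and any admissible sequence with $\epsilon_n\to0$. If $a_n\ge C\log p$ and $n\delta_n\ge4sa_n$, then with high probability*
$$
\mathrm{GIC}^*(\alpha)-\mathrm{GIC}^*(\alpha_0)\ge\delta_n/2\qquad\text{for all }\alpha\not\supset\alpha_0\text{ with }|\alpha|\le K.
$$
*If also $a_n\ge Cs\log p$, then with high probability GIC selects $\alpha_0$ from every path of $K$-sparse estimates that contains $\hat\beta^*(\alpha_0)$.*

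*(b) Consider logistic regression with $p\ge n^2$, $K\ge16$, $K^2\log p=o(n)$ and $KM^2\log p\ge n$. There is an admissible sequence with $s=2\lfloor K/4\rfloor$ and $\delta_n\ge c/s$ for which the following holds with high probability. The $L_0$ path contains $\hat\beta^*(\alpha_0)$, and for every $a_n\ge C\log p$, GIC selects an underfitted model from it.*

The signal in (b) has the largest possible order. Indeed, admissibility gives $\|\beta_0\|_2\le C$, so deleting the smallest coefficient and using $b''\le1/4$ gives $\delta_n\le C/s$.

Write $M=n^{1/2-\tau}$, $K\asymp n^\sigma$ and $\log p\asymp n^\kappa$, with $2\sigma+\kappa<1$. Theorem 3 places the boundary for the KL signal condition at
$$
\sigma+\kappa=2\tau .
$$

For bounded responses, Fan and Tang's Theorem 3 requires $\tau>1/3$, $8\sigma+3\kappa\le4\tau-1$ and $\delta_n\gg K\sqrt{(\log p)/n}$. For bounded $s$, part (a) validates their choice $a_n=(\log\log n)\log p$ whenever $\sigma+\kappa<2\tau$ and $n\delta_n\ge4sa_n$. For growing $s$ our bound against overfitting needs a larger penalty than theirs, and we do not claim that it is sharp. The example in (b) meets both of their signal conditions when $K^4\log p=o(n)$ and $K^2a_n=o(n)$.

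## 5 The Examples

The design contains weak proxies for the true signal, each with a small set of high-leverage rows. When the true covariate is omitted, the projection puts large weights on the proxies. This pushes the high-leverage rows into the region where $b''$ is small. Only those rows determine how the weight is shared between two proxies, so the likelihood is almost flat in that direction. Each proxy is spread over many columns to keep the covariates small.

### 5.1 The design

Fix $\pi_0\in(0,1/2]$ such that, for every $g\ge1$, a sum of $g$ independent centered responses with parameter $0$ is at most $-\pi_0\sqrt g$ with probability at least $\pi_0$. Such a number exists by nondegeneracy and the central limit theorem.

The construction has integer parameters $s,g\ge1$ and real parameters $\rho,\omega\in[0,C]$. Put
$$
n_0=\lfloor n/5\rfloor,\qquad k=\lfloor K/4\rfloor,\qquad r=\Big\lfloor\frac{\log p}{3\log(16/\pi_0)}\Big\rfloor,\qquad N=\lceil(8/\pi_0)^r\rceil\le p^{1/3},
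$$
$$
m=gr,\qquad H=\sqrt{n/m},\qquad h=\lfloor n_0/m\rfloor-1.
$$

Take five disjoint sets of $n_0$ rows, called $S,G,A,A',R$. Split $S$ into nearly equal parts $S_1,\dots,S_s$. Inside $G$, fix a set $G_0$ of $m$ rows and $hr$ further disjoint groups of $g$ rows. For $1\le l\le N$, let $G_l$ be the union of $r$ of these groups, sampled without replacement and independently over $l$. The proxies are
$$
u_0=\rho1_S-H1_{G_0}+\omega1_R,\qquad u_l=\rho1_S-H1_{G_l}-\omega1_R\quad(l\ge1).
$$

Let $\zeta_{lj}$ and $\zeta_j'$ be vectors of independent random signs on $A$ and $A'$ respectively, equal to zero elsewhere. Collect them in matrices $Z$ and $Z'$. The columns of $X$ are of three kinds.

- The *true columns* are $\sqrt s\,1_{S_j}$ for $1\le j\le s$.
- *Block $l$*, for $0\le l\le N$, has the columns $k^{-1/2}u_l+\zeta_{lj}-k^{-1}\sum_{j'=1}^k\zeta_{lj'}$ for $1\le j\le k$.
- The *spare columns* $k^{-1/2}1_R+\zeta_j'$ bring the total to $p$. If $p\ge n^2$ and $n$ is large, there are at least $p/2$ of them.

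The true linear predictor equals $\vartheta_j\in[B/2,B]$ on $S_j$ and zero elsewhere.

For a coefficient vector $\beta$, let $\gamma$ be its block part and $\gamma'$ its spare part. Put
$$
t_l=k^{-1/2}\sum_j\gamma_{lj},\qquad\tilde\gamma_{lj}=\gamma_{lj}-k^{-1/2}t_l,\qquad t'=k^{-1/2}\sum_j\gamma_j'.
$$
The contribution of these two parts to $X\beta$ is
$$
\sum_lt_lu_l+Z\tilde\gamma+t'1_R+Z'\gamma'.\tag{5.1}
$$
Since $2K\le14k$, every $2K$-sparse $\beta$ satisfies
$$
\|\gamma\|_2^2=\|t\|_2^2+\|\tilde\gamma\|_2^2,\qquad\|t\|_1\le4\|\gamma\|_2,\qquad|t'|\le4\|\gamma'\|_2.\tag{5.2}
$$

The law of $Y$ does not depend on the random choices in $X$. We prove each claim with high probability over $(X,Y)$ jointly, and Fubini's theorem then supplies a fixed design. Standardizing the columns changes only the constants.

### 5.2 A flat direction

Let $q=2-\nu$ if Condition 3 holds with $\nu<1$, and let $q=1$ otherwise. For Theorems 1 and 2, take $s=1$, $\vartheta_1=B$ and $g=\lceil n/(Lr)\rceil$. Then $n/L\le m\le2n/L$ for large $n$. Define $T>0$ and $\rho$ by
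$$
mT\{b'(0)-b'(-T)\}=\frac{Bn_0}{4}\{b'(B)-b'(B/2)\},\qquad\rho=\frac{BH}{4T}.\tag{5.3}
$$
Under the hypotheses of either lower bound, $T\{b'(0)-b'(-T)\}$ increases continuously from $0$ and is of order $T^q$ for $T\ge1$. Hence
$$
T\asymp L^{1/q},\qquad T/H\asymp L^{1/q-1/2},\qquad\rho\asymp L^{1/2-1/q}\le C.\tag{5.4}
$$

Let $\alpha$ consist of block $0$, one block $l\ge1$, and at most $k$ spare columns. Its projection is given by
$$
t_0=t_l=T/H,\qquad\tilde\gamma=0,\qquad\gamma'=0.\tag{5.5}
$$
To check this, note that the resulting predictor is $B/2$ on $S$, $-T$ on $G_0\cup G_l$, and zero elsewhere. The population residual vanishes on $A\cup A'\cup R$, and (5.3) makes it orthogonal to $u_0$ and $u_l$. So (5.5) solves the population score equations.

Put $v=\sup_{\theta\le-T/2}b''(\theta)$. For $\beta$ supported in $\alpha$, write $e=\|\beta-\beta^*(\alpha)\|_2$. Both $t_0$ and $t_l$ are within $e$ of $T/H$, so the mean value theorem gives
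$$
e\le\frac{T}{2H}\quad\Longrightarrow\quad|b'(-Ht_0)-b'(-Ht_l)|\le2Hve.\tag{5.6}
$$

## 6 Technical Conditions and Intermediate Results

**Condition 1.** For a fixed $B>0$ with $[-B,B]\subset\Theta$, we have $\max_i|x_i^T\beta_0|\le B$.

**Condition 2.** For a fixed $c_1\in(0,1)$, we have $\max_{ij}|x_{ij}|\le M/c_1$, and every $2K$-sparse $\gamma$ satisfies $c_1n\|\gamma\|_2^2\le\|X\gamma\|_2^2\le c_1^{-1}n\|\gamma\|_2^2$.

**Condition 3.** We have $(-\infty,0]\subset\Theta$, and one of the following holds.

- ($0\le\nu<1$) $\Theta=\mathbb R$ and $b''(\theta)\asymp(1+|\theta|)^{-\nu}$ on $\mathbb R$.
- ($1<\nu<\infty$) $b''(\theta)\ge c(1+|\theta|)^{-\nu}$ on $\Theta$, and $b''(\theta)\le C(1+|\theta|)^{-\nu}$ for $\theta\le0$.
- ($\nu=\infty$) $b''(\theta)\ge ce^{-C|\theta|}$ on $\Theta$, and $b''(\theta)\le Ce^{-c|\theta|}$ for $\theta\le0$.

The eigenvalue bound in Condition 2 is Fan and Tang's, with order $2K$ in place of $K$ because we compare pairs of models.

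The upper bounds follow from one inequality for the noise. Put $\psi(t)=\min(t^2,|t|)$ and $\Psi(f)=\sum_i\psi(f_i)$.

**Proposition 1.** *Assume Conditions 1 and 2 and $\epsilon_n\to0$. With high probability, for all $s\le d\le K$ and all $d$-sparse $\beta$, the vector $f=X(\beta-\beta_0)$ satisfies*
$$
|W^Tf|\le C\Big\{\sqrt{\Psi(f)\,d\log p}+d\log p+\epsilon_n\Psi(f)\Big\}.\tag{6.1}
$$
*On the same event, every $K$-sparse $\gamma$ satisfies*
$$
|W^TX\gamma|\le C\epsilon_n\|X\gamma\|_1.\tag{6.2}
$$

The proof applies Maurey's empirical method (Pisier, 1981) repeatedly to differences of sparse vectors. This iteration is adapted from the entropy bounds of Dai and Temlyakov (2021).

For the lower bounds, let $\bar W_l$ be the average of $W_i$ over $G_l$. Call a group *low* if its sum of $W_i$ is at most $-\pi_0\sqrt g$. Call block $l\ge1$ low if all groups in $G_l$ are low. A low block has $\bar W_l\le-\pi_0\sqrt{r/m}$.

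**Proposition 2.** *In the construction of Section 5.1, suppose that $p\ge n^2$, $K\ge4$, $s\le K$, $K\log p=o(n)$, and $h$ exceeds a sufficiently large constant. Then with high probability the eigenvalue bounds of Condition 2 hold and some block is low. All entries of $X$ are at most $C\max\{\sqrt s,H/\sqrt k\}$ in absolute value.*

With the parameters of Section 5.2, we have $h\asymp L$ and $H/\sqrt k\le3M$. That design is therefore admissible when $L\ge L_0$.

## 7 Appendix

### 7.1 Lemmas

**Lemma 1.** *Under Condition 1, the following hold for all $\beta$, all $f\in\mathbb R^n$ and all $u>0$.*

*(a) $I(\beta)\ge c\Psi(X(\beta-\beta_0))$ and $I(0)\le Cn$.*

*(b) $\Psi(f)\ge\frac n2\psi(\|f\|_1/n)$.*

*(c) $\Pr\{|W^Tf|>C(\sqrt u\|f\|_2+u\|f\|_\infty)\}\le2e^{-u}$.*

*Proof.* On a compact neighborhood of $[-B,B]$ in $\Theta$, $b''$ lies between two positive constants. Thus $\operatorname{kl}(\theta_{0i},\theta_{0i}+t)\asymp t^2$ for small $|t|$. By convexity it grows at least linearly afterwards, which gives (a).

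The convex function equal to $t^2$ on $[-1,1]$ and to $2|t|-1$ elsewhere lies between $\psi$ and $2\psi$. Jensen's inequality gives (b).

Finally, $\log Ee^{tW_i}=\operatorname{kl}(\theta_{0i},\theta_{0i}+t)\le Ct^2$ for $|t|\le c$. The Chernoff bound gives (c). ∎

By Lemma 1(a) and Condition 2, $I$ is coercive on each model with $|\alpha|\le K$. It is also lower semicontinuous and strictly convex on its open domain. Hence $\beta^*(\alpha)$ exists, is unique and solves the population score equations. Moreover $I_\alpha\le I(0)\le Cn$.

**Lemma 2.** *Assume Conditions 1 and 2, and let $q$ be as in Section 5.2. If $\beta$ is $K$-sparse and $I(\beta)\le Cn$, then $\theta=X\beta$ satisfies*
$$
\sum_i|\theta_i|^q\le Cn,\qquad\|\theta\|_\infty\le CL^{1/q},\qquad\|\beta\|_2\le CL^{1/q-1/2}.
$$

*Proof.* We have $\operatorname{kl}(\theta_{0i},t)\ge c|t|^q-C$. For $q=1$ this follows from the proof of Lemma 1. For $\nu<1$ it follows from $\operatorname{kl}(\theta_{0i},t)\ge c(t-\theta_{0i})^2(1+B+|t|)^{-\nu}$. This proves the first bound. Next,
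$$
\|\theta\|_\infty^2\le CL\|\beta\|_2^2\le CL\|\theta\|_2^2/n\le CL\|\theta\|_\infty^{2-q},
$$
which gives the other two. ∎

**Lemma 3.** *If $K\log p=o(n)$, then with high probability every $2K$-sparse $\beta$ in Section 5.1 satisfies*
$$
\frac n{20}\|\tilde\gamma\|_2\le\|Z\tilde\gamma\|_1\le\sqrt n\,\|Z\tilde\gamma\|_2\le n\|\tilde\gamma\|_2,
$$
*and the same bounds hold for $Z'$ and $\gamma'$.*

*Proof.* We use the usual net argument (Baraniuk et al., 2008). For a fixed unit vector $w$, the $n_0$ random entries of $Zw$ are independent and sub-Gaussian, with variance one and absolute mean at least $3^{-1/2}$. Hence $\|Zw\|_1\ge n_0/2$ and $\|Zw\|_2^2\le2n_0$, except with probability $2e^{-cn}$.

The vectors $\tilde\gamma$ lie in at most $p^{2K}$ subspaces of dimension at most $2K$. Take a union bound over $1/10$-nets of their unit spheres, each of size at most $21^{2K}$. It follows that $\|Zw\|_2\le1.6\sqrt{n_0}$ and $\|Zw\|_1\ge n_0/3$ on all these spheres. The argument for $Z'$ is the same. ∎

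### 7.2 Proof of Proposition 1

Fix $d$ and a power of two $V$ with $1\le V\le2(1+B)n$. Let $F$ be the set of vectors $f=X(\beta-\beta_0)$ with $\beta$ being $d$-sparse and $\Psi(f)\le V$. It contains zero.

*Differences.* For $f,f'\in F$, write $f-f'=X\gamma$ with $\gamma$ being $2d$-sparse. Since $\psi(x-y)\le4\psi(x)+4\psi(y)$, we have $\Psi(f-f')\le8V$. If $\|f-f'\|_\infty\le t$ and $t\ge1$, it follows that
$$
\|f-f'\|_2^2\le8Vt,\qquad M\|\gamma\|_1\le C\sqrt{LVt/n}.\tag{7.1}
$$
Let $J\ge0$ be the least integer such that $F$ has sup-norm diameter at most $2^J$. Since $\|X\gamma\|_\infty\le CM\|\gamma\|_1$, (7.1) shows that either $J=0$ or $2^J\le CLV/n$. In particular $J\le C\log n$.

*Partitions.* A vector $X\gamma$ with $\|\gamma\|_1\le\varrho$ is the expectation of a random vector taking values among $0$ and $\pm\varrho$ times the columns of $X$. By Hoeffding's inequality, some average of $N'$ such values is within $CM\varrho\sqrt{(\log n)/N'}$ of $X\gamma$ in sup norm. There are at most $(2p+1)^{N'}$ such averages.

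Combine this with (7.1). For $2\le t\le2^J$, any subset of $F$ of diameter at most $t$ splits into at most $\exp(C\mu V/t)$ parts of diameter at most $t/2$, where
$$
\mu=L(\log n)(\log p)/n\le1.
$$
Iterating gives nested partitions $\mathcal P_J=\{F\},\dots,\mathcal P_0$. The cells of $\mathcal P_j$ have diameter at most $2^j$, and
$$
\log|\mathcal P_j|\le U_j:=C\mu V2^{-j}.
$$
For $j<J$ and large $n$, we also have $U_j\ge3\log p$.

*Chaining.* Choose one point in each cell, and let $\pi_jf$ be the point chosen in the cell of $\mathcal P_j$ containing $f$. Take $\pi_Jf=0$. For $j<J$, the increment $\pi_jf-\pi_{j+1}f$ takes at most $e^{U_j}$ values. By (7.1) and Lemma 1(c) with $u=2U_j$,
$$
\sup_{f\in F}|W^T(\pi_jf-\pi_{j+1}f)|\le C\big(\sqrt{U_jV2^j}+U_j2^j\big)\le CV\sqrt\mu,
$$
except with probability $2p^{-3}$. The $J$ increments together contribute at most $C\epsilon_nV$.

The remainder $f-\pi_0f$ lies in one of at most $p^{2d}$ subspaces of dimension $2d$. By (7.1), it belongs to the unit ball of the norm $\max\{\|\cdot\|_\infty,\|\cdot\|_2/\sqrt{8V}\}$. In each subspace this ball has a $1/2$-net of size at most $5^{2d}$. Lemma 1(c) with $u=Cd\log p$ therefore gives
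$$
\sup_{f\in F}|W^T(f-\pi_0f)|\le C\big(\sqrt{Vd\log p}+d\log p\big),
$$
except with probability $p^{-3}$. A union bound over $j$, $d$ and $V$ proves (6.1) whenever $\Psi(f)\le(1+B)n$.

*Large vectors.* To prove (6.2), scale $\gamma$ so that $\|X\gamma\|_1=n$. Apply the case just proved to $\beta=\gamma$ and $\beta=-\gamma$, and subtract.

Finally, if $\Psi(f)>n$, then $\|f\|_1\le2\Psi(f)$. Applying (6.2) to $\beta$ and to $\beta_0$ gives $|W^Tf|\le C\epsilon_n(\|f\|_1+2Bn)\le C\epsilon_n\Psi(f)$. ∎

### 7.3 Proof of Proposition 2

Put $\eta_0=1/12800$. Two given sets $G_l$ and $G_{l'}$ share more than $\eta_0r$ groups with probability at most $2^rh^{-\eta_0r}$. For $h$ large, $N^22^rh^{-\eta_0r}\to0$. So with high probability $|G_l\cap G_{l'}|\le\eta_0m$ for all $l\ne l'$.

Let $\beta$ be $2K$-sparse. By (5.2), the rows in $G$ contribute at least
$$
n(\|t\|_2^2-\eta_0\|t\|_1^2)\ge n\|t\|_2^2-n\|\gamma\|_2^2/800
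$$
to $\|X\beta\|_2^2$. By Lemma 3, the rows in $A\cup A'$ contribute at least $n(\|\tilde\gamma\|_2^2+\|\gamma'\|_2^2)/400$. Thus
$$
\|X\beta\|_2^2\ge n(\|\gamma\|_2^2+\|\gamma'\|_2^2)/800.
$$
By (5.2) and Lemma 3, the vector (5.1) has norm at most $C\sqrt n(\|\gamma\|_2+\|\gamma'\|_2)$. The contribution of the true columns therefore has norm at most $C\|X\beta\|_2$. These columns are orthogonal, with squared norms of order $n$. Both eigenvalue bounds follow, and the bound on the entries is immediate.

With high probability, at least a fraction $\pi_0/2$ of the $hr$ groups are low. Given such a $Y$, each block is independently low with probability at least $(\pi_0/2-1/h)^r\ge(\pi_0/4)^r$. The probability that none is low is at most $\exp(-2^r)\to0$. ∎

### 7.4 Proof of Theorem 1

(a) Work on the event of Proposition 1. Let $0<\eta\le1/4$, and let $\beta$ be supported in $\alpha$ with $I(\beta)<\infty$. By (2.1) and Lemma 1(a),
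$$
|\ell_n(\beta)-\ell_n(\beta_0)+I(\beta)|\le(\eta+C\epsilon_n)I(\beta)+C\eta^{-1}d_\alpha\log p.\tag{7.2}
$$
With $\eta=1/4$, this shows that $-\ell_n$ is coercive. So the MLE exists and solves the score equations. Comparing it with $\beta=0$ gives
$$
I(\hat\beta^*(\alpha))\le Cn.\tag{7.3}
$$
Maximizing the two bounds on $\ell_n(\beta)$ in (7.2) gives
$$
|D_\alpha+2\ell_n(\beta_0)-2I_\alpha|\le2(\eta+C\epsilon_n)I_\alpha+C\eta^{-1}d_\alpha\log p.
$$
Take $\eta=\min\{1/4,\sqrt{d_\alpha(\log p)/I_\alpha}\}$, and combine this with the same bound for $\alpha_0$, where $I_{\alpha_0}=0$. This proves (3.1). Since $I_\alpha\le Cn$, it also gives $\mathcal D_n\le C\epsilon_n$.

(b) Use the design of Section 5.2 with $\omega=0$. Here $q=1$. Let $\alpha$ consist of block $0$ and a low block $l$. By (2.1) and (5.5),
$$
\ell_n(\beta^*(\alpha))-\ell_n(\beta_0)+I_\alpha=-\frac B2\sum_{i\in S}W_i-Tm\bar W_0-Tm\bar W_l\ge\pi_0T\sqrt{mr}-O_p(\sqrt n+T\sqrt m).
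$$
We have $T\sqrt m\asymp\sqrt{nL}$ and $r\asymp\log p\to\infty$. So the right side is at least $c\sqrt{nL\log p}$ with high probability.

The true model fits one parameter to $n_0$ identically distributed observations, so $D_{\alpha_0}+2\ell_n(\beta_0)=O_p(1)$. Hence $D_\alpha-D_{\alpha_0}-2I_\alpha\le-c\sqrt{nL\log p}$ with high probability. ∎

### 7.5 Proof of Theorem 2

**Part (a).** Fix $\alpha$, and put $\Delta=\hat\beta^*(\alpha)-\beta^*(\alpha)$, $\theta^*=X\beta^*(\alpha)$ and $f=X\Delta$. By (7.3), Lemma 2 applies to both the MLE and the projection. In particular, $\|\Delta\|_2\le C\sqrt L$.

Let $w_i=\int_0^1b''(\theta_i^*+uf_i)\,du$. Subtract the population score equations from the sample ones and use (6.2):
$$
\sum_iw_if_i^2=W^Tf\le C\epsilon_n\|f\|_1\le C\epsilon_n\Big(\sum_iw_if_i^2\Big)^{1/2}\Big(\sum_iw_i^{-1}\Big)^{1/2}.\tag{7.4}
$$
By Condition 2,
$$
\|\Delta\|_2^2\le C\epsilon_n^2\cdot\max_iw_i^{-1}\cdot\frac1n\sum_iw_i^{-1}.\tag{7.5}
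$$

Put $z_i=1+|\theta_i^*|+|\theta_i^*+f_i|$. Lemma 2 gives $\sum_iz_i\le Cn$ and $\max_iz_i\le CL^{1/q}$. For finite $\nu$, we have $w_i^{-1}\le Cz_i^\nu$.

If $\nu<1$, the last two factors in (7.5) are at most $CL^{\nu/q}$ and $C$. If $\nu>1$, they are at most $CL^\nu$ and $CL^{\nu-1}$. Since $1+\nu/q=2/(2-\nu)$ when $\nu<1$, both cases give the stated bound.

If $\nu=\infty$, then $w_i\ge e^{-CL}$. Lemma 1(c) gives $\|X^TW\|_\infty\le C\sqrt{n\log p}$ with high probability. The equality in (7.4) now yields $\|\Delta\|_2\le e^{CL}\sqrt{K(\log p)/n}$, and $\sqrt K$ can be absorbed into the exponential.

**Part (b) for $\nu>1$.** Use the design of Section 5.2. We may suppose that all MLEs exist. For a model $\alpha$ as in (5.5), put
$$
e=\|\hat\beta^*(\alpha)-\beta^*(\alpha)\|_2,\qquad U=\sum_{i\in R}\{Y_i-b'(x_i^T\hat\beta^*(\alpha))\}.
$$
The score equation in the direction $u_0-u_l$ reads
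$$
b'(-H\hat t_0)-b'(-H\hat t_l)=\bar W_0-\bar W_l-\frac{2\omega U}{Hm}.\tag{7.6}
$$

Take $\omega=0$, a low block $l$ and no spare columns. Since $\bar W_0=O_p(m^{-1/2})$, the right side of (7.6) is at least $c\sqrt{r/m}$ with high probability. By (5.6) and $H\sqrt m=\sqrt n$,
$$
e\ge c\min\{T/H,\ v^{-1}\sqrt{r/n}\}.
$$
Here $T/H\asymp\sqrt L$ and $v^{-1}\ge c\Phi_\nu(cL)$, which proves the bound.

**Part (b) for $\nu<1$.** Here $L=K$ and $v\asymp K^{-\nu/q}$. Take $\omega=\sqrt v$ and $l=1$. We choose the spare columns so that their combined noise is passed through the rows in $R$ to the flat direction. Let $\eta\in(0,1/4]$ be a small constant, fixed at the end.

*Step 1: choice of spare columns.* With high probability, at least $cn$ rows of $A'$ have $|W_i|\ge c$. Given $W$, split $A'$ into $r$ parts that share these rows nearly equally. On each part, the signed sum of the $W_i$ is at least half its standard deviation with probability at least $3/32$, by symmetry and the Paley–Zygmund inequality. Hence
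$$
\Pr(W^T\zeta_j'\ge c\sqrt{nr}\mid W)\ge(3/32)^r\ge p^{-1/4}.
$$
With high probability, at least $p^{3/4}/4$ spare columns reach this level. By Lemma 1(c), none exceeds $C\sqrt{n\log p}$.

Since $p^{3/4}/k\to\infty$, the pigeonhole principle gives $z\asymp\sqrt{n\log p}$ and $k$ spare columns with $W^T\zeta_j'\in[z,(1+\eta)z]$. Let $\alpha$ consist of these columns and blocks $0$ and $1$. From now on $Z'$ and $\gamma'$ refer to these $k$ columns. Put
$$
\chi=z\sqrt k/n\asymp\sqrt{K(\log p)/n}\to0.
$$
We must show that $e\ge c\chi/\omega$, because $\chi/\omega\asymp K^{1/q}\sqrt{(\log p)/n}$.

*Step 2: the case of a large residual.* If $e>T/(2H)\asymp K^{1/q-1/2}$, there is nothing to prove. Otherwise, (5.6) and (7.6) give
$$
|U|\le n\omega e+O_p(\sqrt n/\omega)=n\omega e+o_p(n\chi),
$$
since $\omega^{-2}\le CK$. If $|U|>\eta n\chi$, the claim follows. Assume from now on that $|U|\le\eta n\chi$.

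*Step 3: the spare coefficients.* Put
$$
\Gamma(\gamma')=\sum_{i\in A'}\operatorname{kl}(0,(Z'\gamma')_i),\qquad y=Z'^TW+k^{-1/2}U\mathbf 1.
$$
The score equations for the spare columns say that $\hat\gamma'$ maximizes $y^T\gamma'-\Gamma(\gamma')$. By Step 1 and the bound on $U$, we have $\|y-z\mathbf 1\|_2\le2\eta n\chi$. Hence $\|y\|_2\asymp n\chi$.

Boundedness of $b''$, together with Lemmas 1 and 3, gives
$$
cn\psi(\|\gamma'\|_2)\le\Gamma(\gamma')\le Cn\|\gamma'\|_2^2.
$$
The upper bound implies $y^T\hat\gamma'-\Gamma(\hat\gamma')\ge c\|y\|_2^2/n$. The lower bound then implies $\min(\|\hat\gamma'\|_2,1)\le C\chi$, and so $\|\hat\gamma'\|_2\le C\chi$. Therefore
$$
n\chi\,\hat t'=z\mathbf 1^T\hat\gamma'\ge y^T\hat\gamma'-2\eta n\chi\|\hat\gamma'\|_2\ge(c-C\eta)n\chi^2,
$$
with constants that do not depend on $\eta$.

*Step 4: the rows in $R$.* The fitted predictor on $R$ is $\hat\theta_R=\omega(\hat t_0-\hat t_1)+\hat t'$. It satisfies
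$$
n_0|b'(\hat\theta_R)-b'(0)|\le|U|+O_p(\sqrt n),
$$
so $|\hat\theta_R|\le C\eta\chi$ with high probability. For $\eta$ small enough,
$$
2\omega e\ge\omega|\hat t_0-\hat t_1|\ge\hat t'-|\hat\theta_R|\ge c\chi.
$$

**Boundedness of the projections.** Let $M=1$, and consider $\beta^*(\alpha)$ for any $|\alpha|\le K$ in either design above. Lemma 2 gives $\|X\beta^*(\alpha)\|_1\le Cn$ and $\|\gamma\|_2\le CK^{1/q-1/2}$.

Lemma 3 then gives $\|\tilde\gamma\|_2+\|\gamma'\|_2\le C$. Also $k^{-1/2}|t_l|\le C$, so all block and spare coefficients are bounded. The predictor is constant on $S$, and hence bounded there. By (5.2) and (5.4), $\rho\|t\|_1\le C$, so the coefficient of the true column is bounded too.

**Part (c).** Take $\omega=0$, and let $\alpha$ consist of blocks $0$ and $1$. Let $\varepsilon=c_2/\sqrt n$ with $c_2$ small. Obtain $\beta_0'$ from $\beta_0$ by giving each column of block $0$ the coefficient $-\varepsilon/\sqrt k$.

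The new predictor is $B-\rho\varepsilon$ on $S$, $H\varepsilon=c_2/\sqrt m$ on $G_0$, and zero elsewhere. So $\beta_0'$ is admissible for large $n$. The KL divergence between the two laws of $Y$ is at most $Cc_2^2$. By Pinsker's inequality, their total variation distance is at most $1/3$ when $c_2$ is small.

Under $\beta_0'$, the population score equation in the direction $u_0-u_1$ gives
$$
b'(-Ht_0)-b'(-Ht_1)=b'(H\varepsilon)-b'(0)\ge c/\sqrt m.
$$
By (5.6), the two projections are at least $c\min\{T/H,\,v^{-1}n^{-1/2}\}$ apart. No estimate is closer than half this distance to both. The two error probabilities therefore sum to at least $2/3$. ∎

### 7.6 Proof of Theorem 3

**Part (a).** For large $n$, (3.1) gives $D_\alpha-D_{\alpha_0}\ge I_\alpha-C_0d_\alpha\log p$ for a constant $C_0$. If $a_n\ge C_0\log p$ and $\alpha\not\supset\alpha_0$, then
$$
n\{\mathrm{GIC}^*(\alpha)-\mathrm{GIC}^*(\alpha_0)\}\ge n\delta_n-a_n(|\alpha|+s)+a_n(|\alpha|-s)\ge n\delta_n/2.
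$$
If $\alpha\supsetneq\alpha_0$, then $d_\alpha\le2s(|\alpha|-s)$. The same difference is then positive once $a_n\ge3C_0s\log p$. The statement about paths follows from $\mathrm{GIC}(\lambda)\ge\mathrm{GIC}^*(\alpha_\lambda)$.

**Part (b).** Use Section 5.1 with
$$
s=2k,\quad g=1,\quad\rho=n^{-2},\quad\omega=0,\quad\vartheta_j=B-\upsilon j/s,\quad\upsilon=C_1\sqrt{s(\log p)/n},
$$
where $C_1$ is a large constant. Then $h\to\infty$, $H/\sqrt k\le CM$, and $\sqrt s\le M$ for large $n$. By Proposition 2, the sequence is admissible.

If a model omits the $j$th true column, its predictor on $S_j$ is $\theta_S=\rho\sum_lt_l$. This value is the same for all omitted columns. By (5.2),
$$
|\theta_S|>B/4\quad\Longrightarrow\quad\|\gamma\|_2\ge cn^2.\tag{7.7}
$$

*The signal.* Let $\beta$ be $K$-sparse and omit a true column. If $|\theta_S|\le B/4$, then $I(\beta)\ge cn/s$. Otherwise, (7.7) and Condition 2 give $\|X(\beta-\beta_0)\|_\infty\ge cn^2$, so $I(\beta)\ge cn^2$. Hence $\delta_n\ge c/s$.

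*A likelihood bound.* Let $\hat\vartheta_j$ be the MLE of $\vartheta_j$ from the rows in $S_j$. By Hoeffding's inequality, with high probability
$$
\max_j|\hat\vartheta_j-\vartheta_j|\le C\sqrt{s(\log p)/n}\le\upsilon/128,
$$
for $C_1$ large. Let $\beta$ be supported in a model of size at most $K$ that omits $j_-$ true columns and includes $j_+$ other columns. We compare $\ell_n(\beta)$ with $\ell_n(\hat\beta^*(\alpha_0))$ on three sets of rows.

- On $S$, every predictor is constant on each $S_j$, and the true model fits these constants optimally. An omitted column $j$ loses $|S_j|\operatorname{kl}(\hat\vartheta_j,\theta_S)$.
- On $G$, the predictor is nonzero on at most $j_+m$ rows. The gain is at most $j_+m\log2\le j_+\log p$.
- Let $f$ be the restriction of $X\beta$ to $A\cup A'\cup R$, and put $y=\|f\|_2/\sqrt n$. Hoeffding's inequality and a net argument give $|W^Tf|\le C\sqrt{j_+\log p}\,\|f\|_2$, uniformly with high probability. Lemma 3 gives $\|f\|_1\ge c\sqrt n\|f\|_2$. By Lemma 1 and $K\log p=o(n)$, the gain on these rows is at most $Cj_+\log p-cn\psi(y)$.

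Thus, with constants that do not depend on $C_1$,
$$
\ell_n(\beta)-\ell_n(\hat\beta^*(\alpha_0))\le C_2j_+\log p-\Lambda,\qquad
\Lambda=\frac{cn}{s}\sum_{j\text{ omitted}}\psi(\hat\vartheta_j-\theta_S)+cn\psi(y).\tag{7.8}
$$

*The true model is on the path.* Take $\lambda_0=6C_2\log p$. If $j_+\ge1$ and $j_-\le j_+/2$, then (7.8) gives $D_\alpha+\lambda_0|\alpha|>D_{\alpha_0}+\lambda_0s$. If $j_->j_+/2$, the same conclusion holds provided that $\Lambda\ge6C_2j_-\log p$ for every $\beta$ in the model. We check this in three cases.

1. Suppose $j_->k/4$. Then $j_-\ge2$ and $j_->s/8$. The omitted $\vartheta_j$ are distinct points of a grid with spacing $\upsilon/s$. At least half of them are at distance at least $j_-\upsilon/(8s)\ge\upsilon/64$ from $\theta_S$. Hence $\Lambda\ge cC_1^2j_-\log p$, which suffices for $C_1$ large.
2. Suppose $|\theta_S|\le B/4$. Then $\Lambda\ge cj_-n/s$, and $n/(s\log p)\to\infty$.
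3. Otherwise $j_+<k/2$ and (7.7) applies. Each block is less than half filled, so $\|t\|_2^2\le\|\gamma\|_2^2/2$. By (5.2) and Lemma 3, $y\ge c\|\tilde\gamma\|_2\ge cn^2$. Hence $\Lambda\ge cn^3$.

So $\alpha_0$ is the unique model on the $L_0$ path at $\lambda_0$.

*GIC underfits.* Let $\alpha$ be a low block $l$, so that $Y_i=0$ on $G_l$. Take $t_l=B/\rho$ and $\tilde\gamma=0$. The predictor is negative on $G_l$, which increases the likelihood there. It equals $B$ on $S$, which loses at most $Cn\upsilon^2$, and it is zero elsewhere. Hence
$$
D_\alpha-D_{\alpha_0}\le Cs\log p,\qquad|\alpha|=s/2.
$$
When $a_n\ge C\log p$ with $C$ large, this model has a smaller $\mathrm{GIC}^*$ than $\alpha_0$. Every overfitted model has a larger one, because $a_n\ge\lambda_0$. At $\lambda=a_n$ the path contains a global minimizer of $\mathrm{GIC}^*$, so the model selected from the path is underfitted. ∎
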